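# Sharp Thresholds for Anytime-Valid Inference with Weak Instruments and Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who monitors an instrumental variable (IV) regression must decide when the instruments can be trusted. StAR (Shukla and Basu, 2026) decides with two e-process diagnostics, a peak e-value and a quality gate. With $d$ instruments and $n$ samples, its efficiency guarantee requires a total concentration of order $d^2\log n$. We determine how far any anytime-valid method can lower this requirement, for Gaussian errors with unknown covariance and balanced instruments with $n\gtrsim d^4$. First, we prove two lower bounds, one for each diagnostic. They hold on average over the direction of the first stage, at all but a vanishing fraction of logarithmic scales. Second, we construct a confidence sequence with finite-sample coverage that attains both leading constants up to an arbitrarily small slack, uniformly in $d$. For fixed $d$ and error correlation $\rho$, the concentration needed for a bounded interval is, to first order,

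$$2\max\Big\{(1-\rho^2)\log\log n,\ \log\log\tfrac{1}{1-\rho^2}\Big\}.$$

Thus confounding shortens the wait. For fixed $\rho$, a rule that monitors only the first stage asymptotically needs at least $1/(1-\rho^2)$ times as many samples.

## 1. Introduction

Encouragement trials, Mendelian randomization studies and policy logs accumulate data over time, and their instruments are often weak. It is natural to keep sampling until the data identify the causal effect.

At a fixed sample size, a valid confidence set must sometimes be unbounded (Gleser and Hwang, 1987; Dufour, 1997). Fully sequential sampling can escape this obstruction (Hwang and Liu, 1990), but repeated looks have a cost. StAR (Shukla and Basu, 2026) uses e-processes to judge when to move from a bias-corrected least squares interval to an IV interval. It asks that the largest e-value over candidate effects be large, and that the e-process confidence set be narrow. Its Theorem 4.4(b) states an IV-efficient width once the total concentration $K_n=n\|\pi\|^2/\sigma_\varepsilon^2$ is of order $d^2\log n$, and its proof attributes a factor $\sqrt{\log n}$ in the width to anytime validity. We ask: *how early can any anytime-valid method trust its instruments, and how narrow can its interval then be?*

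We answer both questions for Gaussian errors and balanced instruments. The answer rests on a property of the peak e-value. The first-stage $F$-statistic measures $K_n$, while the peak measures the larger signal $K_n/(1-\rho^2)$. Detecting this larger signal reveals the time scale on which the instruments become informative. The error budget can then be spent on that scale, instead of being spread over all sample sizes.

**Our Results.** First, *detection*: no confidence sequence can reliably exclude a given value of the effect until $K_n/(1-\rho^2)$ crosses an explicit iterated-logarithm boundary (Theorem 3.1). Methods that monitor one residual, or only the first stage, must wait longer (Corollary 3.2).

Second, *localization*: excluding a value very close to the truth requires crossing another boundary (Theorem 3.3). The same boundary governs boundedness as $|\rho|\to1$. Both lower bounds are asymptotic, average over the direction of $\pi$, and allow a vanishing fraction of exceptional scales.

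Third, *attainment*: Peak-Clocked LIML (PCL) has finite-sample coverage and meets both boundaries up to an arbitrarily small slack (Theorems 4.1 and 4.2). The iterated logarithm in its width is that of the information, which under weak instruments is far smaller than $n$. For fixed $d$ and bounded instruments, these guarantees extend to errors with a known standardized sub-Gaussian constant (Proposition 4.3).

*Table 1.* First-order concentration $K_n$ for fixed $\rho$, with $L=\log\log n$. The last three rows concern a bounded anytime-valid interval under Assumptions 2.1–2.2. "Necessary" is meant in the sense of Theorem 3.1.

| Method | Fixed $d$ | $d\gg L$ | Status |
|---|---|---|---|
| StAR's efficiency condition | $O(\log n)$ | $O(d^2\log n)$ | stated as sufficient |
| Monitoring the first stage | $2L$ | $2\sqrt{dL}$ | necessary |
| Any confidence sequence | $2(1-\rho^2)L$ | $2(1-\rho^2)\sqrt{dL}$ | necessary |
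| PCL (this work) | $2(1-\rho^2)L$ | $2(1-\rho^2)\sqrt{dL}$ | sufficient |

## 2. Problem Setup: Sequential Linear IV Regression

For $i=1,2,\dots$ we observe $z_i\in\mathbb R^d$ and

$$Y_i=\beta^*X_i+\eta_i,\qquad X_i=\pi^\top z_i+\varepsilon_i .$$

The instruments are independent of the errors, and we condition on them.

**Assumption 2.1** (Gaussian errors)**.** The pairs $(\varepsilon_i,\eta_i)$ are i.i.d. centered normal, with positive variances $\sigma_\varepsilon^2,\sigma_\eta^2$ and correlation $\rho\in(-1,1)$. All parameters are unknown and otherwise unrestricted.

**Assumption 2.2** (Balanced instruments)**.** Let $V_n=\sum_{i\le n}z_iz_i^\top$. There is $n_0\ge d^4$ such that $\|V_n/n-I\|\le n^{-1/3}$ for all $n\ge n_0$.

Bounded i.i.d. instruments with $\mathbb E zz^\top=I$ satisfy this almost surely for some finite $n_0$.

Write $W_i=(Y_i,X_i)^\top$, and let $\Omega$ be its covariance. Put $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, $a_b=(b,1)^\top$ and $a_\infty=(1,0)^\top$. Let $\angle_\Omega(b,b')\in[0,\pi/2]$ be the angle between the lines spanned by $\Omega^{-1/2}a_b$ and $\Omega^{-1/2}a_{b'}$. This is a metric on $\bar{\mathbb R}$.

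**Definition 2.3** (Signal and separation)**.** The *signal rate*, the *total signal* and the *separation* of a candidate $b$ are

$$s=\frac{\|\pi\|^2}{\sigma_\varepsilon^2(1-\rho^2)},\qquad \lambda_n=ns=\frac{K_n}{1-\rho^2},\qquad \Delta(b)=\sin^2\angle_\Omega(b,\beta^*).$$

We have $a_b^\top\Omega^{-1}a_b=\mathrm{Var}(Y_i-bX_i)/\det\Omega$ and $\det\Omega=\sigma_\varepsilon^2\sigma_\eta^2(1-\rho^2)$. Hence

$$\Delta(b)=\frac{(1-\rho^2)\,\sigma_\varepsilon^2\,(b-\beta^*)^2}{\mathrm{Var}(\eta_i-(b-\beta^*)\varepsilon_i)},\qquad \Delta(\infty)=1-\rho^2. \tag{1}$$

Let $u$ and $e$ be unit vectors along $\pi$ and $\Omega^{-1/2}a_{\beta^*}$, with $u$ arbitrary if $\pi=0$. Then

$$\Omega^{-1/2}W_i=\sqrt s\,(u^\top z_i)\,e+\xi_i,\qquad \xi_i\sim\mathcal N(0,I_2). \tag{2}$$

We parametrize the model by $(\beta^*,\Omega,s,u)$. The law $\bar{\mathbb P}$ averages $u$ uniformly over the unit sphere.

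**Information functions.** Detection and localization are governed, respectively, by

$$\Psi(t)=\frac12\Big[t-d\log\Big(1+\frac td\Big)\Big],\qquad \mathcal I(t)=\frac{t^2}{t+d}.$$

Note that $\Psi(t)\sim t/2$ for $t\gg d$, and $\Psi(t)\sim t^2/(4d)$ for $t\ll d$. We write $\mathrm{LL}(x)=\log(1+\log\max(x,1))$.

**The inference problem.** A *confidence sequence* consists of sets $\mathcal C_n\subseteq\mathbb R$, each determined by the first $n$ observations, such that

$$\mathbb P(\beta^*\in\mathcal C_n\text{ for all }n)\ge1-\alpha\quad\text{at every parameter value.}$$

A stopping rule followed by one interval is a special case, with $\mathcal C_n=\mathbb R$ before stopping. We study the *exclusion times*

$$\tau_b=\inf\{n:b\notin\mathcal C_n\}\quad(b\in\mathbb R),\qquad \tau_\infty=\inf\{n:\mathcal C_n\text{ is bounded}\}.$$

## 3. Limits of Anytime-Valid Inference

A method can spend its whole error budget at one sample size, and so be fast at one instrument strength. Lower bounds must therefore allow exceptional scales. We show that these form a vanishing fraction of all scales.

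Throughout this section, Assumptions 2.1–2.2 hold and $\gamma,\delta\in(0,1)$. The constant $M_0$ depends only on $(\gamma,\delta)$, and the confidence sequence is arbitrary.

### 3.1. The Detection Threshold

**Theorem 3.1** (Detection)**.** *Fix $\beta^*$, $\Omega$, $b\in\bar{\mathbb R}$ and $M\ge\max(M_0,2\log n_0)$. For $y\in[M,2M]$, put $s=e^{-y}$ and define $n(y)$ by*

$$\Psi\big(n(y)s\big)=(1-\gamma)\log M .$$

*Then $\bar{\mathbb P}(\tau_b\le n(y))\le\alpha+\delta$ for all $y$ outside a set of Lebesgue measure at most $M^{1-\gamma/4}$. Here $\log M=\mathrm{LL}(n(y))+O(1)$.*

**Corollary 3.2** (Monitoring one stream)**.** *Let $b\ne\beta^*$. Suppose that $\tau_b$ is a stopping time for the residuals $Y_i-bX_i$ alone, or for the $X_i$ alone if $b=\infty$. Then Theorem 3.1 holds with $s$ replaced throughout by $\Delta(b)s$.*

StAR's e-process at $b$ uses only these residuals and the instruments. No valid e-process of this form, whatever its mixing prior, avoids the requirement $\Psi(\Delta(b)\lambda_n)\ge(1-o(1))\mathrm{LL}(n)$. Likewise, a rule that stops on the $F$-statistic needs $\Psi(K_n)\ge(1-o(1))\mathrm{LL}(n)$.

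### 3.2. The Localization Threshold

**Theorem 3.3** (Localization)**.** *Fix $\Omega$, $b\in\bar{\mathbb R}$, $s_0\in(0,1/n_0]$ and $M\ge M_0$. For $y\in[M,2M]$, choose $\beta^*$ with $\Delta(b)=e^{-y}$, put $s=s_0/(1-e^{-y})$, and define $n(y)$ by*

$$\Delta(b)\,\mathcal I\big(n(y)s\big)=2(1-\gamma)\log M .$$

*Then $\bar{\mathbb P}(\tau_b\le n(y))\le\alpha+\delta$ for all $y$ outside a set of measure at most $M^{1-\gamma/4}$. Here $\log M=\mathrm{LL}(1/\Delta(b))+O(1)$.*

For finite $b$, this bounds the width: the sets contain both $b$ and $\beta^*$ up to time $n(y)$, with probability at least $1-2\alpha-\delta$. For $b=\infty$, equation (1) turns it into a bound on the time to a bounded interval under strong confounding.

## 4. Attaining the Limits via the Peak Statistic

### 4.1. Peak-Clocked LIML

Stack the first $n$ observations into $W\in\mathbb R^{n\times2}$, and let $P_Z$ project onto the instruments. Put

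$$H=W^\top P_ZW,\qquad \hat\Omega=W^\top(I-P_Z)W/(n-d).$$

Let $\hat\Lambda$ be the largest eigenvalue of $\hat\Omega^{-1/2}H\hat\Omega^{-1/2}$, and set $\hat\lambda=(\hat\Lambda-d)_+$. The top eigenvector is proportional to $\hat\Omega^{-1/2}a_{\hat\beta}$, where $\hat\beta$ is the limited-information maximum likelihood (LIML) estimator.

The eigenvalue $\hat\Lambda$ is $d$ times the peak of the Anderson–Rubin $F$-statistic over all candidates. It plays the role of StAR's peak e-value, and its first crossing starts the clock for error spending.

**Algorithm 1** Peak-Clocked LIML (PCL), with slack $\gamma$, constant $A$ and $h=\gamma^2$

1. Consider only sample sizes with $V_n\succeq nI/2$. Let $n_1$ be the first with $n\ge A^2d$. Let $n_{k+1}$ be the first with $n\ge(1+h)n_k$ and $V_n\succeq(1+h)V_{n_k}$.
2. At checkpoint $n_k$, compute $\hat\Omega_k$, $\hat\lambda_k$ and $\hat\beta_k$.
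3. Start the clock at $\nu=\min\{k:\Psi(\hat\lambda_k)\ge(1+\gamma)(\log k+A)\}$.
4. For $k\ge\nu$, form the arc

$$\mathcal A_k=\{b\in\bar{\mathbb R}:\angle_{\hat\Omega_k}(b,\hat\beta_k)\le r_k\},\qquad r_k^2=\frac{2(1+\gamma)\,[\log(k-\nu+1)+A]}{\mathcal I(\hat\lambda_k)} .$$

5. Return $\mathcal C_n=\mathbb R\cap\bigcap_{k\ge\nu,\ n_k\le n}\mathcal A_k$. An empty intersection gives $\mathbb R$.

### 4.2. Main Guarantees: Coverage and Width

**Theorem 4.1** (Coverage)**.** *There is an absolute constant $\gamma_0>0$ with the following property. For $\gamma\in(0,\gamma_0]$ and $A\ge A_0(\gamma,\alpha)$, PCL is a confidence sequence under Assumption 2.1, for every $d$ and every instrument sequence.*

**Theorem 4.2** (Exclusion and width)**.** *In the setting of Theorem 4.1, add Assumption 2.2. There is $C=C(\gamma,\alpha,A)$ such that the following holds. Fix $n\ge Cn_0$, write $\mathcal I_n=\mathcal I(\lambda_n)$, and suppose that*

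$$\Psi(\lambda_n)\ge(1+3\gamma)\,\mathrm{LL}(n)+C. \tag{3}$$

*Then both statements below hold with probability at least $1-\alpha$.*

*(a) We have $\tau_b\le n$ for every $b\in\bar{\mathbb R}\setminus\{\beta^*\}$ with*

$$\Delta(b)\,\mathcal I_n\ge2(1+3\gamma)\,\mathrm{LL}(1/\Delta(b))+C. \tag{4}$$

*(b) If $w^2:=\dfrac{2(1+3\gamma)\mathrm{LL}(\mathcal I_n)+C}{(1-\rho^2)\mathcal I_n}<1$, then every $b\in\mathcal C_n$ satisfies $|b-\beta^*|\le\dfrac{\sigma_\eta}{\sigma_\varepsilon}\dfrac{w}{1-w}$.*

As $\gamma\to0$, conditions (3) and (4) match Theorems 3.1 and 3.3. Taking $b=\infty$ with $d$ fixed gives the formula in the abstract. Its two terms correspond to StAR's two diagnostics, and either can be the larger.

For example, take $d$ fixed and $1-\rho^2=1/\mathrm{LL}(n)$. A concentration of order $\log\log\log\log n$ then suffices for a bounded interval. Monitoring the first stage requires order $\log\log n$ at typical strengths.

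For fixed $\rho$, condition (3) forces $\mathcal I_n\to\infty$, and hence $w\to0$. At typical strengths, optimal anytime-valid inference therefore passes from uninformative to vanishing width within a factor $1+o(1)$ in sample size.

**Proposition 4.3** (Sub-Gaussian errors)**.** *Suppose $\|z_i\|\le R$. Replace normality by the assumption that the $\xi_i$ in (2) are i.i.d. with mean zero, covariance $I_2$, and $\mathbb Ee^{\theta^\top\xi_i}\le e^{\bar\sigma^2\|\theta\|^2/2}$ for all $\theta$. Then Theorems 4.1 and 4.2 hold, with $A_0$ and $C$ depending also on $(d,R,\bar\sigma)$.*

## 5. Discussion, Limitations, and Future Works

*1. Scope.* The lower bounds concern coverage at all stopping times. They limit StAR's e-process ingredients, but not its final blend, whose guarantee is fixed-sample and conditional on its two arms covering. Our proofs use none of StAR's theorems.

*2. Bias bounds.* For finite $b$, Theorem 3.1 uses coverage only at $(\beta^*,\pi)=(b,0)$ with the same $\Omega$. It therefore still applies when $\Omega$ is known, and to every $b$ that a prior bound on confounding permits.

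*3. Constants.* We identify leading constants only. The additive constants are not optimized and would dominate at practical sample sizes. We make no empirical claim for PCL.

*4. Open cases.* We do not treat heteroskedastic errors or adaptively chosen instruments. Sharpness for $d$ beyond order $n^{1/4}$ also remains open.

# Appendix

## A. Related Work

**Weak instrument inference.** LIML goes back to Anderson and Rubin (1949). The quantity $(1-\rho^2)\mathcal I_n\sigma_\varepsilon^2/\sigma_\eta^2$ is the inverse of its many-instrument variance when $d\ll n$ (Bekker, 1994). Mikusheva and Sun (2022) establish the fixed-sample identification scale $\sqrt d$. We use the angular parametrization found in Chamberlain (2007), and the independence argument of Kleibergen (2002) and Moreira (2003). The idea of pairing a peak statistic with a localization check comes from Shukla and Basu (2026).

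**Sequential lower bounds.** Farrell (1964) found the iterated-logarithm cost, with constant 2, of testing a one-dimensional parameter. Our counting of scales follows his approach and that of Chen and Li (2015). General sequential rates are studied by Agrawal et al. (2026), Corenflos (2026), and Degenne and Serré (2026). The new feature here is the role of the nuisance parameter. With $\Omega$ fixed, the Kullback–Leibler distance to the laws with no first stage is asymptotically $K_n/2$, whatever $\rho$ is. Our thresholds show that this distance does not determine the waiting time.

**Sequential procedures.** Geometric checkpoints and error spending are standard (Lan and DeMets, 1983; Howard et al., 2021). Della Vecchia and Basu (2025) and Dalal et al. (2024) give time-uniform guarantees for IV problems under relevance conditions. We know of no earlier matching thresholds under weak identification.

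## B. Proofs

### B.1. Notation, Conventions, and Constants

Since $\Psi(t)=\int_0^t\frac{v}{2(v+d)}\,dv$, for $c\ge1$ and $F\in\{\Psi,\mathcal I\}$ we have

$$cF(t)\le F(ct)\le c^2F(t),\qquad \frac{\mathcal I(t)}4\le\Psi(t)\le\min\Big\{\frac{\mathcal I(t)}2,\frac{t^2}{4d}\Big\}. \tag{5}$$

Consequently, if $\Psi(t)=x\ge1$, then

$$2\max(x,\sqrt d)\le t\le4x+2\sqrt{dx}\le6x\sqrt d. \tag{6}$$

In B.2–B.4, limits are taken along an arbitrary sequence of problems, in which $d$, the design and the procedure may all vary. This gives the uniformity in the theorems. Non-integer times are rounded down.

### B.2. Null Laws and Counting Scales

**Lemma B.1** (Null laws)**.** *Let $b\in\bar{\mathbb R}$ and $p\in\mathbb R^d$. If the $W_i$ are independent $\mathcal N(a_b\,p^\top z_i,\Omega)$, then $\mathbb P(\tau_b<\infty)\le\alpha$.*

*Proof.* For finite $b$, this is coverage. For $b=\infty$ we use the Gleser–Hwang argument. Under $(\beta^*,\pi)=(m,p/m)$ with the same $\Omega$, the law of the first $n$ observations converges in total variation to the stated law as $m\to\infty$. For $m>D$, the event that $\mathcal C_j\subseteq[-D,D]$ for some $j\le n$ has probability at most $\alpha$. Let $m\to\infty$, and then $D,n\to\infty$. □

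**Lemma B.2** (Counting scales)**.** *Let $M\to\infty$, and let $\tau$ be a stopping time with $P_0(\tau<\infty)\le\alpha$. For $y\in[M,2M]$, take laws $P_y$ and times $n^-(y)<n(y)$, with the times measurable in $y$. Suppose that the following hold uniformly.*

*(i) Each integer lies in $(n^-(y),n(y)]$ only for $y$ in a set of measure $O(\log\log M)$.*

*(ii) $P_y(E)\le P_0(E)+o(1)$ for events $E$ determined by time $n^-(y)$.*

*(iii) $P_y(E)\le M^{1-\gamma/2}P_0(E)+o(1)$ for events $E$ determined by time $n(y)$.*

*Then $P_y(\tau\le n(y))\le\alpha+o(1)$ outside a set of measure at most $M^{1-\gamma/4}$.*

*Proof.* Put $p(y)=P_0(n^-(y)<\tau\le n(y))$. By (i) and Fubini's theorem, $\int p=O(\log\log M)$. Markov's inequality gives $p(y)=O(M^{-1+\gamma/4}\log\log M)$ outside a set of the stated measure. For such $y$,

$$P_y(\tau\le n(y))\le\alpha+M^{1-\gamma/2}p(y)+o(1)=\alpha+o(1).\qquad\square$$

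### B.3. Likelihood Ratios

For $u$ uniform on the unit sphere, put $G(x)=\log\mathbb Ee^{\sqrt x\,u_1}$. With $d'=d-1$, define the concave function

$$\bar G(x)=\int_0^x\frac{dv}{d'+\sqrt{d'^2+4v}}.$$

The next lemma is a Bessel-ratio bound of the type in Amos (1974).

**Lemma B.3** (Spherical averages)**.** *We have $0\le G'\le\bar G'$. At $x=t(t+d')$ with $t>0$,*

$$\bar G'(x)=\frac1{2(t+d')},\qquad \bar G(x)\le\frac t2+\Psi(t)+\frac12\sqrt{\mathcal I(t)}.$$

*Proof.* The radial function $v\mapsto\mathbb Ee^{v^\top u}$ equals its own Laplacian. Hence $q(r)=\frac{d}{dr}G(r^2)$ satisfies $q'+q^2+d'q/r=1$. Since $G(r^2)$ is even and convex, $q,q'\ge0$ for $r>0$. Thus $4xG'(x)^2+2d'G'(x)\le1$, which is the first claim.

The formula for $\bar G'$ follows by substitution, as does

$$\bar G(x)=\frac t2+\int_0^t\frac{v\,dv}{2(v+d')}.$$

Finally, use $\frac v{v+d'}\le\frac{v+1}{v+d}$ and $\log(1+t/d)\le t/\sqrt{d(t+d)}\le\sqrt{\mathcal I(t)}$. □

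Let $P[s_0,s_1]$ be the following law of $(U_i,U_i')_{i\le n}$. Draw $u$ uniformly. Given $u$, the variables are independent normals with variance one and means $\sqrt{s_0}\,u^\top z_i$ and $\sqrt{s_1}\,u^\top z_i$. Put $\lambda=n(s_0+s_1)$ and $\mathcal I=\mathcal I(\lambda)$.

Write $P\le_cP'$ if $P(E)\le e^cP'(E)+o(1)$ uniformly over events $E$. This holds whenever $P(\log(dP/dP')>c)\to0$.

**Lemma B.4** (Change of measure)**.** *Let $n\ge n_0$ and $n\to\infty$.*

*(a) If $s_1=0$ and $\lambda^2/d\to0$, the total variation distance between $P[s_0,0]$ and $P[0,0]$ tends to zero.*

*(b) If $s_1=0$ and $\mathcal I\to\infty$, then $P[s_0,0]\le_cP[0,0]$ for some $c=(1+o(1))\Psi(\lambda)$.*

*(c) Suppose that $\mathcal I\to\infty$, that $\Delta=s_1/(s_0+s_1)\to0$, and that $\Delta\mathcal I$ tends to $0$ or $\infty$. Then $P[s_0,s_1]\le_cP[s_0,0]$ for some $c=(\frac12+o(1))\Delta\mathcal I+o(1)$.*

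*Proof.* Put $\bar V=V_n/n$ and $\zeta=n^{-1/3}$, so that $\zeta d\le1$. Define

$$T=n^{-1/2}\sum_iz_iU_i,\qquad S=n^{-1/2}\sum_iz_iU_i'.$$

Given $u$, these are independent normals with covariance $\bar V$ and means $\sqrt{ns_0}\,\bar Vu$ and $\sqrt{ns_1}\,\bar Vu$. Let $\mathcal L$ denote the relevant likelihood ratio. Stochastic orders refer to the law in its numerator.

**Part (a).** Let $u'$ be an independent copy of $u$. The standard bound $\mathbb Ee^{v^\top u}\le e^{\|v\|^2/(2d)}$ gives

$$\mathbb E_{P[0,0]}\mathcal L^2=\mathbb Ee^{\lambda u^\top\bar Vu'}\le e^{2\lambda^2/d}\to1.$$

**Part (b).** Since $\mathcal I\to\infty$, we have $\sqrt{\lambda+d}=o(\lambda)$. Chebyshev's inequality gives $\|T\|^2=d+\lambda+o_P(\lambda)$. Also,

$$\log\mathcal L\le G(\lambda\|T\|^2)-(1-\zeta)\lambda/2.$$

Bound $G$ by the tangent to $\bar G$ at $\lambda(\lambda+d')$. Lemma B.3 yields

$$\log\mathcal L\le\Psi(\lambda)+\tfrac12\sqrt{\mathcal I}+\tfrac12\zeta\lambda+o_P(\mathcal I).$$

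Here $\zeta\lambda/\mathcal I\le\zeta+1/\lambda\to0$. By (5), the right side is $(1+o_P(1))\Psi(\lambda)$.

**Part (c).** Put $m=\Delta\lambda$ and $\lambda_0=\lambda-m$. It suffices to show

$$\log\mathcal L\le\big(\tfrac12+o_P(1)\big)\Delta\mathcal I+O_P(\sqrt{\Delta\mathcal I})+o(1), \tag{7}$$

either for the data or for the data together with $u$. Passing to subsequences, we consider two cases.

*Case 1: $\lambda>n^{7/24}$.* Then $d=o(\lambda)$, so $m\sim\Delta\mathcal I$. Reveal $u$. Given $u$, the log-likelihood ratio is $\mathcal N(m'/2,m')$ with $m'=m\,u^\top\bar Vu\sim m$. This gives (7).

*Case 2: $\lambda\le n^{7/24}$.* Then $\zeta\lambda\to0$. With $x_0=\lambda_0\|T\|^2$ and $x_1=\|\sqrt{\lambda_0}\,T+\sqrt m\,S\|^2$,

$$\log\mathcal L\le G(x_1)-G(x_0)-m/2+\zeta\lambda.$$

If $x_1\le x_0$, this is at most $o(1)$. Otherwise, $G(x_1)-G(x_0)\le\bar G'(x_0)(x_1-x_0)$. Chebyshev's inequality gives

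$$\|T\|^2=d+\lambda+o_P(\lambda),\qquad\|S\|^2=d+o_P(\lambda),$$

$$S^\top T=(1+o(1))\sqrt{\lambda m}+O_P(\sqrt{\lambda+d}).$$

Thus $x_0=t(t+d')$ with $t=(1+o_P(1))\lambda$. Since $x_1-x_0=2\sqrt{\lambda_0m}\,S^\top T+m\|S\|^2$, Lemma B.3 gives

$$\log\mathcal L\le\frac m2\left[\frac{2\lambda+d+o_P(\lambda)}{\lambda+d+o_P(\lambda)}-1\right]+O_P\left(\sqrt{\frac{m\lambda}{\lambda+d}}\right)+o(1).$$

This is (7), because $m\lambda/(\lambda+d)=\Delta\mathcal I$. □

### B.4. Proofs of the Lower Bounds

**Proof of Theorem 3.1.** Let $P_0$ have $\pi=0$ and covariance $\Omega$. Lemma B.1 gives $P_0(\tau_b<\infty)\le\alpha$. In the basis $(e,e^\perp)$ of (2), the null is $P[0,0]$ and the alternative is $P[s,0]$.

The number $\lambda^*=n(y)s$ does not depend on $y$, and (6) gives $1\le\lambda^*\le6\sqrt d\log M$. Since $d\le e^{M/8}$, we have $e^M\le n(y)\le e^{3M}$. This proves the last sentence of the theorem.

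Take $n^-(y)=n(y)/(\log M)^2$, which exceeds $n_0$ for large $M$. We check the conditions of Lemma B.2.

- Condition (i) holds because $n(y)=\lambda^*e^y$.
- At time $n^-(y)$, we have $\lambda^2/d\le36/(\log M)^2$. Lemma B.4(a) gives (ii).
- At time $n(y)$, we have $\Psi(\lambda)\sim(1-\gamma)\log M$. Lemma B.4(b) gives (iii). □

**Proof of Corollary 3.2.** By (1), the standardized stream has unit variance and mean $\pm\sqrt{\Delta(b)s}\,u^\top z_i$. The events to which we apply (ii) and (iii) depend only on this stream. Repeat the preceding proof for it. □

**Proof of Theorem 3.3.** Whiten the data, and take the first basis vector along $\Omega^{-1/2}a_b$. Up to signs of the coordinates, the alternative is $P[s_0,s_1]$ with $s_1=e^{-y}s$. The law $P_0=P[s_0,0]$ does not depend on $y$ or on those signs. It is a mixture of the laws in Lemma B.1, so $P_0(\tau_b<\infty)\le\alpha$.

Define $n^-(y)$ by $e^{-y}\mathcal I(n^-(y)s)=1/\log M$. At both times, $\lambda\ge\mathcal I\ge e^M/\log M$. Since $s\le2/n_0$, both times exceed $n_0$ and tend to infinity.

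For each integer $n$, (5) gives $\mathcal I(ns_0)\le\mathcal I(ns)\le4\mathcal I(ns_0)$. Hence the $y$ with $n\in(n^-(y),n(y)]$ lie in an interval of length $\log(8\log^2M)$. This is condition (i). Lemma B.4(c), applied at the two times, gives (ii) and (iii). Lemma B.2 completes the proof. □

### B.5. Analysis of One Checkpoint

From here on, the constants in $O(h)$ are absolute. We choose $\gamma_0$ small enough that these terms are small relative to $\gamma=\sqrt h$.

Define the realized signal

$$\ell_k=\frac{\pi^\top V_{n_k}\pi}{\sigma_\varepsilon^2(1-\rho^2)}.$$

The choice of checkpoints ensures that $\ell_{k+1}\ge(1+h)\ell_k$.

Rotate the whitened coordinates so that $e=e_1$. Let $\hat I_k$ be the residual covariance matrix in these coordinates, and let $\mathcal E_0$ be the event that $\|\hat I_k-I\|\le h/\sqrt d$ for all $k$. The matrix $(n_k-d)\hat I_k$ is standard Wishart. Chi-square tail bounds give absolute constants $c_1,c_2>0$ with

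$$\mathbb P(\mathcal E_0^c)\le\sum_kc_1e^{-c_2(n_k-d)h^2/d}.$$

Since $n_k\ge A^2d(1+h)^{k-1}$, this is at most $\alpha/4$ for large $A$.

**Lemma B.5** (One checkpoint)**.** *There is $C_h$, depending only on $h$, with the following property. Fix a checkpoint and $x\ge1$. On $\mathcal E_0$, outside an event of probability at most $C_he^{-x}$:*

*(a) if $\Psi(\ell)\le h^4x$, then $\Psi(\hat\lambda)\le(1+O(h))x$;*

*(b) if $x\le h^4\Psi(\ell)$, then $\hat\lambda=(1+O(h))\ell$ and $\angle_{\hat\Omega}(\hat\beta,\beta^*)^2\le(1+O(h))\,2x/\mathcal I(\ell)$.*

*Proof.* Put $t=\Psi^{-1}(x)$.

**Step 1: Noise bounds.** Let $N=V_n^{-1/2}\sum_iz_i\xi_i^\top$, a standard Gaussian $d\times2$ matrix. The same sum formed from the whitened observations has columns

$$(T,S)=\sqrt\ell\,ve_1^\top+N$$

for a unit vector $v$. Outside an event of probability $C_he^{-x}$,

$$\|N^\top N-dI\|\le(1+O(h))t,\qquad\|N^\top v\|^2\le2t,\qquad|S^\top T|\le(1+O(h))\sqrt{2x}\,\|T\|. \tag{8}$$

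For the first bound, apply Chernoff's inequality $\mathbb P(|\chi_d^2-d|>t)\le2e^{-\Psi(t)}$ on an $h/4$-net of the circle. The second follows from $\|N^\top v\|^2\sim\chi_2^2$ and $t\ge2x$. The third holds because $S$ is standard normal and independent of $T$.

Let $Q=(T,S)^\top(T,S)$. Expanding and using (8),

$$\|Q-dI-\ell e_1e_1^\top\|\le(1+O(h))t+3\sqrt{\ell t}. \tag{9}$$

**Step 2: Estimated covariance.** Write $\hat I^{-1}=LL^\top$, with $L$ lower triangular and positive on the diagonal. On $\mathcal E_0$, we have $\|L-I\|=O(h/\sqrt d)$.

The matrix $\hat Q=L^\top QL$ equals $\hat\Omega^{-1/2}H\hat\Omega^{-1/2}$ up to an orthogonal change of basis. In this basis $\beta^*$ corresponds to $L^\top e_1$, which is parallel to $e_1$. Hence $\phi=\angle_{\hat\Omega}(\hat\beta,\beta^*)$ is the angle between $e_1$ and the top eigenvector of $\hat Q$. Moreover, since $t\ge\sqrt d$,

$$\|\hat Q-Q\|=O(h/\sqrt d)(d+\ell+t)=O(h)(\ell+t). \tag{10}$$

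**Step 3: Small signal.** In case (a), (5) gives $\ell\le h^2t$. By (9) and (10), $\hat\lambda\le(1+O(h))t$. Apply (5) again.

**Step 4: Large signal.** In case (b), (5) gives $t\le h^2\ell$. Both $Q$ and $\hat Q$ are then within $O(h)\ell$ of $dI+\ell e_1e_1^\top$. Therefore

$$\hat\lambda=(1+O(h))\ell,\qquad\hat Q_{11}-\hat Q_{22}=(1+O(h))\ell,\qquad\|T\|^2\le(1+O(h))(d+\ell).$$

By (8) and (6), $\|S\|^2\le d+2t\le\min(13dx,\,d+\ell)$. Thus $\|S\|^2/\sqrt d\le\sqrt{13x(d+\ell)}$, and

$$|\hat Q_{12}|=L_{22}\big|L_{11}S^\top T+L_{21}\|S\|^2\big|\le(1+O(h))\sqrt{2x(d+\ell)}.$$

Since $\hat Q_{11}>\hat Q_{22}$, we have $\phi<\pi/4$ and

$$\phi\le\tfrac12\tan2\phi=\frac{|\hat Q_{12}|}{\hat Q_{11}-\hat Q_{22}}.$$

This proves (b). □

### B.6. Proof of Theorem 4.1 (Coverage)

Let $k_0$ be the first $k$ with $\Psi(\ell_k)>h^4(\log k+A)$, or $\infty$ if there is none. This index is deterministic. We show that the clock starts within a bounded number of checkpoints of it.

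**Step 1: The clock does not start early.** For $k<k_0$, apply Lemma B.5(a) with $x=(1+h)(\log k+A)$. The failure probabilities sum to at most $C_he^{-A}\sum_kk^{-1-h}$, which is at most $\alpha/4$ for large $A$. Off these failures and on $\mathcal E_0$, we have $\nu\ge k_0$. If $k_0=\infty$, the proof is complete.

**Step 2: Later estimates are accurate.** Choose $B\ge1$ with $C_he^{-B}\sum_jj^{-1-h}\le\alpha/4$. For $k=k_0+j-1$, put $x_j=(1+h)\log j+B$. By (5),

$$\Psi(\ell_k)\ge(1+h)^{j-1}h^4(\log k_0+A). \tag{11}$$

For large $A$, the right side exceeds $h^{-4}x_j$ for every $j\ge1$. So Lemma B.5(b) applies with $x=x_j$ at all these checkpoints, with total failure probability at most $\alpha/4$.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and none of the failures in Steps 1–2 occurs. Then $\mathbb P(\mathcal E)\ge1-3\alpha/4$. We work on $\mathcal E$.

**Step 3: The clock does not start late.** Choose $J=J(h)$ with $(1+h)^{J-1}h^4\ge4(1+\log J)$, and take $A\ge1$. If the checkpoint $k=k_0+J-1$ exists, then (11) gives

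$$\Psi(\hat\lambda_k)\ge\tfrac12\Psi(\ell_k)\ge2(1+\log J)(\log k_0+A)\ge2(\log k+A).$$

Hence $\nu\le k_0+J-1$ whenever $\nu$ is finite.

**Step 4: Every arc covers.** For $k\ge\nu$, Step 3 gives $j=k-k_0+1\le J(k-\nu+1)$. If $A\ge B+\log J$, then

$$x_j\le(1+h)[\log(k-\nu+1)+A].$$

By Step 2, $\angle_{\hat\Omega_k}(\hat\beta_k,\beta^*)^2\le(1+O(h))\,2x_j/\mathcal I(\hat\lambda_k)\le r_k^2$. Thus $\beta^*\in\mathcal A_k$ for all $k\ge\nu$. □

### B.7. Proof of Theorem 4.2 (Exclusion and Width)

Below, $C_1,C_2,\dots$ depend only on $(\gamma,\alpha,A)$, and $C$ is chosen last.

**Step 1: The last checkpoint.** For large $C$, Assumption 2.2 gives $n_1\le n$. Let $n_k$ be the last checkpoint not exceeding $n$.

Suppose that $n_k\le n':=\lfloor n/(1+2h)\rfloor$. Applying Assumption 2.2 at $n$ and $n'$ gives $V_n\succeq(1+h)V_{n'}\succeq(1+h)V_{n_k}$. Then $n_{k+1}\le n$, a contradiction. Therefore $n_k=(1+O(h))n$ and $\ell_k=(1+O(h))\lambda_n$. Geometric growth of the checkpoints also gives $\log k\le\mathrm{LL}(n)+C_1$.

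**Step 2: The clock has started.** By (3) and (5), $\Psi(\ell_k)\ge(1+2\gamma)(\log k+A)$. Hence $k\ge k_0$, and on $\mathcal E$ we have $k_0\le\nu\le k$.

Step 2 of B.6 ensures $h^4A\ge1$. So (11) and (5) give $(1+h)^{k-k_0}\le\Psi(\ell_k)\le\mathcal I_n$. It follows that

$$\log(k-\nu+1)\le\mathrm{LL}(\mathcal I_n)+C_2.$$

**Step 3: The arc is short.** Apply Lemma B.5(b) once more at checkpoint $k$, now with $x=B$. At a further cost of $\alpha/4$ in probability,

$$\angle_{\hat\Omega_k}(\hat\beta_k,\beta^*)\le C_3/\sqrt{\mathcal I_n}.$$

The map $L^\top$ changes sines of angles by a factor $1+O(h)$. By the triangle inequality, every $b\in\mathcal A_k$ satisfies

$$\sqrt{\Delta(b)}\le(1+O(h))\big(r_k+C_3/\sqrt{\mathcal I_n}\big).$$

Square this, using $(p+q)^2\le(1+h)p^2+(1+1/h)q^2$ and Step 2. We obtain

$$\Delta(b)\,\mathcal I_n\le2(1+2\gamma)\,\mathrm{LL}(\mathcal I_n)+C_4. \tag{12}$$

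**Step 4: Part (a).** Let $b\in\mathcal A_k\setminus\{\beta^*\}$ and $v=\Delta(b)\mathcal I_n$. We have

$$\mathrm{LL}(\mathcal I_n)\le\mathrm{LL}(1/\Delta(b))+\mathrm{LL}(v),\qquad\mathrm{LL}(v)\le hv+C_5.$$

Substituting into (12) gives $v\le2(1+3\gamma)\mathrm{LL}(1/\Delta(b))+C_6$. For $C>C_6$, no $b$ satisfying (4) lies in $\mathcal A_k$. A closed arc that omits $\infty$ is bounded, so the conclusion includes $b=\infty$.

**Step 5: Part (b).** For $b\in\mathcal C_n$, put $q=\sigma_\varepsilon|b-\beta^*|$. By (1) and (12),

$$\frac q{\sigma_\eta+q}\le\sqrt{\frac{\Delta(b)}{1-\rho^2}}\le w.$$

Rearranging proves the claim. □

### B.8. Proof of Proposition 4.3 (Sub-Gaussian Errors)

In B.5–B.7, normality was used only for $\mathcal E_0$ and for (8). Below, $c$, $C'$ and $C_h$ may depend on $(h,d,R,\bar\sigma)$.

**Step 1: Covariance.** We have $(n-d)\hat I=\sum_i\xi_i\xi_i^\top-N^\top N$ and $\mathbb E\|N\|_F^2=2d$. Chebyshev's and Markov's inequalities give $\mathbb P(\|\hat I-I\|>h/\sqrt d)\le C'/n$. Summed over the checkpoints, this is at most $\alpha/4$ for large $A$.

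**Step 2: Noise.** Let $\|\Theta\|_F=1$. Then $\langle\Theta,N\rangle=\sum_iw_i^\top\xi_i$, where $\sum_i\|w_i\|^2=1$ and $\|w_i\|^2\le2R^2/n$.

Taylor expansion and sub-Gaussianity give $\mathbb Ee^{\theta^\top\xi_i}\le e^{(1+h)\|\theta\|^2/2}$ for $\|\theta\|\le c$. After decreasing $c$, Chernoff's inequality yields

$$\mathbb P\big(\langle\Theta,N\rangle>\sqrt{2(1+h)x}\big)\le e^{-x}\qquad\text{for }x\le cn.$$

A union bound over an $h$-net gives $\|N\|_F^2\le2(1+O(h))x$, outside an event of probability $(3/h)^{2d}e^{-x}$.

For $x\ge d$ this implies (8), because $t\ge2x$, $\|N^\top N-dI\|\le\max(d,\|N\|_F^2)$ and $|S^\top T|\le\|S\|\|T\|$. For $x<d$, taking $C_h\ge e^d$ makes the claim vacuous.

Every value of $x$ used at checkpoint $k$ is at most $2(\log k+A)$. This is at most $cn_k$ for large $A$, since $n_k\ge A^2(1+h)^{k-1}$. The remaining arguments are unchanged. □
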